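# The Capacity of Discriminative Learning with Generative Modeling of Feature Incompletion

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model handles a missing feature by marginalizing it out. Training such a model by conditional likelihood is expected to keep the statistical benefit of this structure. We determine how much of the benefit survives when the model is unrestricted, the features take finitely many values and the target is binary.

Suppose that each feature has a value that is least likely in every context. Then the class of *all* generative predictors has the same Rademacher complexity as a crude pipeline: fill each gap with the *least* likely value, discard the mask, and fit a lookup table. This holds at every sample size, up to a universal constant and a rescaling of the sample size by the bit length of one record.

We also separate the training objectives. In a well-specified problem where at most a constant number $s$ of $d$ features are observed, every near-maximizer of the conditional likelihood is inconsistent for $d\ln d\ll n\ll d^s$, while every near-maximizer of the joint likelihood is consistent. For i.i.d. features with independent missingness, we find the exact sample-complexity exponent of every objective between the two.

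## 1 Introduction

We study the prediction of a target $\mathbf y$ from a feature vector $\mathbf x$ of which only some entries are observed. In a medical record, for instance, each patient has undergone a few of many possible tests. A predictor receives the observed values and a mask $\mathbf m$ marking the absent ones.

The generative approach fits a joint distribution by maximum likelihood and marginalizes the absent entries. It is told what the mask means, so it can share information across missingness patterns. The discriminative approach treats the mask as one more input. It optimizes the quantity of interest, but has to discover from data how the patterns are related.

Miyaguchi et al. (2022) proposed to obtain both advantages by training a generative model with the conditional likelihood, a strategy they call DIG. Their variational method makes DIG available for flexible models such as variational autoencoders (VAEs). The motivation rests on a statistical premise: a model that marginalizes over missing entries keeps its knowledge of the mask under discriminative training, and therefore generalizes better.

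We quantify this premise in the limit of a fully flexible model, for finite alphabets and a binary target.

1. **Capacity (Theorem 4).** If each feature has a rarest value, the capacity of DIG is essentially that of a lookup table applied after imputing that value. No generative model, whatever its architecture, can exceed this capacity. If each feature has a value that never occurs, the generative structure does not reduce the capacity at all.
2. **Separation (Theorem 5).** There is a full-support problem, with features missing completely at random, where all near-maximizers of the DIG objective fail for $d\ln d\ll n\ll d^s$. Here $s\ge2$ is any constant. Generative training of the same model succeeds throughout this range.
3. **Repair (Theorem 6).** For i.i.d. features and independent missingness, we compute the sample-complexity exponent when the feature likelihood is added with weight $\lambda$. It moves from the DIG value to the generative value at the scale $\lambda\asymp1/d$.

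The main tool is a linear-algebraic inequality: imputing the rarest value is extremal among all imputation rules that come from an ordering of the complete records.

Section 2 fixes the setting and Section 3 derives the capacity theorem. Section 4 compares the training objectives and treats real-valued VAEs. Section 5 discusses earlier work and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Preliminary

### 2.1 Formulation

Let $\mathbf x\in\mathcal X=\prod_{j\in[d]}\mathcal X_j$, where each $\mathcal X_j$ is finite, and let $\mathbf y\in\{\pm1\}$. Put $B:=\ln(2|\mathcal X|)$, which is $O(d)$ for bounded alphabets. An input is a pair $\mathbf u=(S,\mathbf x_S)$, where $S=\{j:\mathbf m_j=0\}$ is the observed set. A vector in $\mathcal X$ *completes* $\mathbf u$ if it agrees with $\mathbf x_S$ on $S$.

The data $(\mathbf u^i,\mathbf y^i)_{i\in[n]}$ are i.i.d., and $\mu$ denotes the law of $\mathbf u$. They are missing completely at random (MCAR) if $(\mathbf x,\mathbf y)\sim P$ and $S$ is drawn independently from an arbitrary law.

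**Generative model.** A model is a strictly positive probability mass function $Q$ on $\mathcal X\times\{\pm1\}$. We write $Q(\mathbf u,\mathbf y)$ for the sum of $Q(\mathbf x,\mathbf y)$ over the completions of $\mathbf u$, and define $Q(\mathbf u)$ and $Q(\mathbf y|\mathbf u)$ accordingly. The same notation applies to $P$. Every $Q$ has the MCAR latent-variable form of Miyaguchi et al. (2022, Equation 5): take the latent variable to be $(\mathbf x,\mathbf y)$.

**Objective.** For $\lambda\in[0,1]$, let
$$\mathcal L_\lambda(Q):=\frac1n\sum_{i\in[n]}\big\{\ln Q(\mathbf y^i|\mathbf u^i)+\lambda\ln Q(\mathbf u^i)\big\}.$$
DIG is the case $\lambda=0$ and generative training is the case $\lambda=1$. For MCAR data we measure the prediction error by
$$\operatorname{err}(Q):=\mathbb E_{\mathbf u}\,|Q(+1|\mathbf u)-P(+1|\mathbf u)|.$$

Asymptotic statements refer to $d\to\infty$. A data-dependent $\hat Q$ is a *near-maximizer* if $\sup_Q\mathcal L_\lambda(Q)-\mathcal L_\lambda(\hat Q)\to0$ in probability. It is *consistent* if $\operatorname{err}(\hat Q)\to0$ in probability.

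### 2.2 Capacity and Rarest Values

The Rademacher complexity of a class $\mathcal F$ of functions of $\mathbf u$ is
$$R_n(\mathcal F):=\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_{i\in[n]}\sigma_i\,g(\mathbf u^i),$$
where the $\sigma_i$ are independent random signs. It measures how well the class fits pure noise, and it controls the generalization gap for Lipschitz losses. The class available to DIG is
$$\mathcal G:=\{\,g_Q:=Q(+1|\cdot)-Q(-1|\cdot)\ :\ Q\text{ is a model}\,\}.$$

**Lookup tables.** For a mass function $\pi$ and a real $n>0$, put
$$\Phi_n(\pi):=\sum_v\min\big\{\pi(v),\sqrt{\pi(v)/n}\big\}.$$
If a statistic of $\mathbf u$ has law $\pi$, the class $\mathcal F$ of all $[-1,1]$-valued functions of that statistic satisfies
$$\tfrac12\Phi_n(\pi)\le R_n(\mathcal F)\le\Phi_n(\pi).\tag{1}$$
This standard estimate is proved in Section A.3. In particular, the unrestricted discriminative class has complexity of order $\Phi_n(\mu)$.

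**Definition 1** (Rarest vector). *A vector $\mathbf r\in\mathcal X$ is rarest for $\mu$ if $\mu(\mathbf u')\le\mu(\mathbf u)$ whenever $\mathbf u'$ is obtained from $\mathbf u$ by overwriting one observed entry $\mathbf x_j$ with $\mathbf r_j$.*

Under MCAR it suffices that overwriting $\mathbf x_j$ with $\mathbf r_j$ never increases $P(\mathbf x)$. This covers all independent features. It also covers dependent binary findings that each have conditional probability at most $1/2$ given the rest. Under any missingness mechanism, a vector of values that never occur is rarest.

We write $\iota_{\mathbf r}(\mathbf u)$ for the completion that puts $\mathbf r_j$ in every missing position $j$.

**Challenge: the denominator.** The predictor $Q(\mathbf y|\mathbf u)$ is a ratio of linear functions of $Q$, and nothing in $\mathcal L_0$ keeps the denominator away from zero. Norm-based bounds therefore do not apply. The parameter count $2|\mathcal X|-1$ reflects neither the feature distribution nor the missingness rate.

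## 3 Capacity of DIG

We first replace generative models by orderings (Section 3.1), then compare every ordering with constant imputation (Section 3.2), and finally deduce the main theorem (Section 3.3).

### 3.1 Reduction to Orderings

For a total order $\prec$ on $\mathcal X$, let $I_\prec(\mathbf u)$ be the first completion of $\mathbf u$. Sorting by Hamming distance from any $\mathbf r$ gives $I_\prec=\iota_{\mathbf r}$.

**Proposition 2** (Orderings). *Every function $\ell\circ I_\prec$ with $\ell:\mathcal X\to[-1,1]$ is a limit of members of $\mathcal G$. Conversely, every member of $\mathcal G$ is a convex combination of functions $\ell\circ I_\prec$ with $\ell:\mathcal X\to\{\pm1\}$.*

There are $|\mathcal X|!$ orders, and the learner may choose one after seeing the data. We must show that this freedom is worth little.

### 3.2 Short Certificates

**Proposition 3** (Certificates). *Let $\mathbf r$ be rarest for $\mu$, and let $\pi$ be the law of $\iota_{\mathbf r}(\mathbf u)$. For every $E\subseteq\mathcal X$ of size $N$, there is a family of at most $|\mathcal X|^N$ partial maps from inputs to $\mathcal X$ with the following properties.*

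1. *Each map takes at most $N$ values, and its domain has $\mu$-probability at least $\pi(E)$.*
2. *For every order $\prec$, the map $I_\prec$ extends some member of the family.*

In particular, the law of $I_\prec(\mathbf u)$ majorizes $\pi$: no ordering spreads the inputs more evenly than rarest-value imputation does. Moreover, a list of $N$ records certifies the behavior of the ordering on a set of probability $\pi(E)$, regardless of where the remaining records are placed.

The proof attaches an $N$-dimensional space of polynomials to $E$. The certificate consists of the points at which these polynomials first become nonzero.

### 3.3 Main Theorem

Let $\mathcal T:=\{\ell\circ\iota_{\mathbf r}\ :\ \ell:\mathcal X\to[-1,1]\}$ be the class of lookup tables applied after imputation.

**Theorem 4** (Capacity). *There is a universal constant $C$ with the following property. If $\mathbf r$ is rarest for $\mu$ and $\pi$ is the law of $\iota_{\mathbf r}(\mathbf u)$, then for every $n\ge1$,*
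$$\tfrac12\Phi_n(\pi)\le R_n(\mathcal T)\le R_n(\mathcal G)\le C\,\Phi_{n/B}(\pi).$$
*In particular, $R_{\lceil Bn\rceil}(\mathcal G)\le2C\,R_n(\mathcal T)$.*

The upper bound applies to every subfamily of models, including latent-variable models of any size with exact marginalization.

If no $\mathbf r_j$ is ever observed, then $\iota_{\mathbf r}$ is injective on the support of $\mu$. In that case $R_n(\mathcal G)$ *equals* the complexity of the unrestricted discriminative class. One spare symbol per feature removes the entire effect of the generative structure.

**Example.** Let the features be i.i.d. with law $P_0$ on a fixed alphabet, and let each be missing independently with probability $p\in(0,1)$. Let $r$ be a least likely symbol. With $H$ the entropy and $H_2$ the binary entropy, put
$$h_{\rm obs}:=(1-p)H(P_0),\qquad h_{\rm rare}:=H\big((1-p)P_0+p\,\delta_r\big),\qquad h_{\rm all}:=h_{\rm obs}+H_2(p).$$
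Then $h_{\rm obs}\le h_{\rm rare}\le h_{\rm all}$.

Take $n=\lceil e^{\rho d}\rceil$ and note that $\Phi_n(\pi)=\mathbb E_{v\sim\pi}\min\{1,(n\pi(v))^{-1/2}\}$. By the law of large numbers, $R_n(\mathcal G)$ tends to zero if $\rho>h_{\rm rare}$ and stays bounded away from zero if $\rho<h_{\rm rare}$. The corresponding threshold for the discriminative class is $h_{\rm all}$. Theorem 6 identifies $h_{\rm obs}$ as the threshold of generative training.

| Features | Generative, $h_{\rm obs}$ | DIG, $h_{\rm rare}$ | Discriminative, $h_{\rm all}$ |
|---|---|---|---|
| Fair bits | 0.50 | 0.81 | 1.50 |
| Uniform on ten values | 1.66 | 2.42 | 2.66 |
| Bits with prevalence 5% | 0.14 | 1.00 | 1.14 |
| Fair bits, unused third value | 0.50 | 1.50 | 1.50 |

Table 1: Exponents in bits per feature for $p=1/2$.

## 4 Comparison of Training Objectives

We now turn from capacity to the error of the trained predictor.

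### 4.1 A Polynomial Separation

Large capacity alone would leave open the possibility that a good tie-breaking rule rescues DIG. The next example excludes it.

**Setting.** Fix $s\ge2$ and put $\theta:=(2^{s+3}s)^{-1/2}$. The target is a fair sign. Given $\mathbf y$, the features are i.i.d. signs with mean $\theta\mathbf y$. Independently, $S$ is a uniformly random set of size $s$ or $s-1$, each size having probability $1/2$.

**Theorem 5** (Separation). *In this setting, suppose that $n/(d\ln d)\to\infty$ and $n/d^s\to0$.*

*(a) There is $c=c(s)>0$ such that, with probability tending to one, every $Q$ with $\mathcal L_0(Q)\ge\sup\mathcal L_0-c$ has $\operatorname{err}(Q)\ge c$.*

*(b) For each fixed $\lambda\in(0,1]$, every near-maximizer of $\mathcal L_\lambda$ is consistent.*

Here an accurate model must give substantial probability to typical inputs, and such a model cannot memorize labels. The DIG objective strictly prefers to move the mass away from the data and memorize.

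### 4.2 The Exact Effect of the Generative Weight

**Setting.** Consider the MCAR example of Section 3.3, with $n=\lceil e^{\rho d}\rceil$ for a fixed $\rho>0$. Let $\lambda=\lambda_d\in[0,1]$ satisfy $d\lambda\to\beta\in[0,\infty]$. With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$\rho^*(\beta):=\min\Big\{h_{\rm rare},\ h_{\rm obs}+\frac{\ln2}{\beta}\Big\}.$$

**Theorem 6** (Threshold). *In this setting, the following hold.*

*(a) If $\rho>\rho^*(\beta)$, then for arbitrary label laws $P(\mathbf y|\mathbf x)$, every near-maximizer of $\mathcal L_\lambda$ is consistent.*

*(b) If $\rho<\rho^*(\beta)$ and the labels are independent fair signs, then some near-maximizer has $\operatorname{err}(\hat Q)\to1/2$ in probability. This is the largest possible error for these labels.*

Memorizing the labels gains up to $\ln2$ nats per instance and costs about $(\rho-h_{\rm obs})d$ nats of feature likelihood. Thus a weight $\lambda\ll1/d$ leaves the exponent of DIG unchanged. Any weight $\lambda\gg1/d$, even one tending to zero, restores the generative exponent.

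### 4.3 Real-Valued Features

For bounded real-valued features, unused values are always available. A VAE can exploit them with an overhead that is only linear in $d$.

Consider a conditional VAE (CVAE) with a standard normal prior, a diagonal Gaussian encoder $q_C$ and a decoder $p_C(\mathbf y|\mathbf z,\tilde{\mathbf x},\mathbf m)$, where $\tilde{\mathbf x}$ is the zero-filled input. For each $\mathbf y$, assume that $\ln p_C$ is continuous, bounded above and of polynomial growth in its remaining arguments, regarded as real vectors.

**Proposition 7** (Emulation). *Suppose the features lie in $[-1,1]$. There is a sequence of MCAR VAEs, with $d$ additional latent coordinates, a linear Gaussian feature decoder and $3d$ additional ReLU units, whose predictive densities converge pointwise to that of the CVAE. With suitable diagonal Gaussian encoders and the closed-form feature evidence, the objectives CELBO and CELBO-SP of Miyaguchi et al. (2022) both converge pointwise to the evidence lower bound of the CVAE.*

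With these extra coordinates, the MCAR factorization therefore excludes none of the CVAE's predictors, and the variational objective does not penalize them.

## 5 Related Work

Ng & Jordan (2001) compared generative and discriminative learning through sample complexity for complete features. Interpolating objectives go back at least to Bouchard & Triggs (2004) and Lasserre et al. (2006). Greiner et al. (1997) bounded the sample complexity of training a Bayesian network on conditional queries in terms of its number of table entries. Theorem 4 instead gives a two-sided, distribution-dependent bound for the unrestricted model.

Peharz et al. (2018) observed that purely discriminative sum-product networks are about as robust to missing test features as multilayer perceptrons. Adding a generative term normalized by the number of features helped markedly. Shu et al. (2017) found that hybrid training reduces the overfitting of conditional models. These protocols differ from ours, but the normalization of Peharz et al. is the critical scale in Theorem 6.

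Josse et al. (2019), Le Morvan et al. (2021) and Bertsimas et al. (2021) showed that imputation followed by regression is consistent when the imputed values reveal the mask. Our lower bounds and Proposition 7 carry this idea into generative models. The new direction is the converse, Proposition 3.

Ayme et al. (2022) and Ma et al. (2025) analyze discriminative predictors through the distribution of missingness patterns, and $\Phi_n$ resembles the pattern complexity of the former. Zou et al. (2026) give rates for nonparametric maximum likelihood with incomplete data. Cai & Shi (2026) show that masked conditional objectives can be nearly blind to the weights of modes, which is a question of identification rather than capacity.

Several of our tools are classical. The representation of conditional sampling by a random order comes from choice theory (Block & Marschak, 1960). Linear algebra and leading terms are established methods for studying projections of set systems (Frankl & Pach, 1983; Anstee et al., 2002). We also use chaining with brackets (Ossiander, 1987) and sparsification by sampling (Han & Verdú, 1993; Schapire et al., 1998).

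## 6 Conclusion

For finite features with rarest values and a binary target, discriminative training of an unrestricted generative model has the capacity of rarest-value imputation followed by a lookup table. In the two settings of Section 4, the remaining advantage of the generative approach comes from its objective, and a small weight on the feature likelihood recovers it.

It remains open whether the factor $B$ in Theorem 4 is necessary, and what replaces $\iota_{\mathbf r}$ for an arbitrary input law.

## A Proofs

We use the standard concentration, symmetrization and contraction inequalities in Boucheron et al. (2013). The symbol $\lesssim$ hides universal constants.

### A.1 Proof of Proposition 2

*Proof.* Given $\prec$ and $\ell$, take
$$Q_\epsilon(\mathbf x,\mathbf y)\propto\epsilon^{\operatorname{rank}(\mathbf x)}\{1+(1-\epsilon)\mathbf y\,\ell(\mathbf x)\}.$$
As $\epsilon\to0$, the first completion dominates every marginal, so $g_{Q_\epsilon}\to\ell\circ I_\prec$.

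Conversely, draw an infinite i.i.d. sequence from $Q$. Order $\mathcal X$ by first appearance, and let $\ell(\mathbf x)$ be the label attached to the first appearance of $\mathbf x$. The first draw that completes $\mathbf u$ has law $Q(\cdot,\cdot|\mathbf u)$, and its label is $\ell(I_\prec(\mathbf u))$. Hence $g_Q=\mathbb E[\ell\circ I_\prec]$. $\square$

### A.2 Proof of Proposition 3

*Proof.* For $\mathbf e\in\mathcal X$, define
$$\chi_{\mathbf e}(\mathbf x):=\prod_{j:\ \mathbf e_j\ne\mathbf r_j}\mathbb 1[\mathbf x_j=\mathbf e_j].$$
These functions form a basis of $\mathbb R^{\mathcal X}$, being the tensor products of the bases $\{1\}\cup\{\mathbb 1[\,\cdot=a]:a\ne\mathbf r_j\}$. Put
$$E_S:=\{\mathbf e\in E:\mathbf e_j=\mathbf r_j\text{ for all }j\notin S\},$$
$$W:=\operatorname{span}\{\chi_{\mathbf e}:\mathbf e\in E\},\qquad W_S:=\operatorname{span}\{\chi_{\mathbf e}:\mathbf e\in E_S\}.$$
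Functions in $W_S$ depend only on $\mathbf x_S$. None of these spaces depends on an order.

Fix an order $\prec$. The *leading point* of a nonzero function is the first point at which it does not vanish. By Gaussian elimination, the nonzero members of a $k$-dimensional space have exactly $k$ distinct leading points. Restriction of the space to these points is injective.

Let $Z$ be the list of the $N$ leading points of $W$, sorted by $\prec$. Let $Z_S\subseteq Z$ be the set of leading points of $W_S$. We establish three facts.

*(i) The list $Z$ determines every $Z_S$.* The leading point of a nonzero $f\in W$ belongs to $Z$. It is therefore the first entry of the list at which $f$ does not vanish.

*(ii) If $\mathbf x\in Z_S$, then $I_\prec(S,\mathbf x_S)=\mathbf x$.* Let $\mathbf x$ be the leading point of $f\in W_S$. Every completion $\mathbf x'$ of $(S,\mathbf x_S)$ satisfies $f(\mathbf x')=f(\mathbf x)\ne0$, so it cannot precede $\mathbf x$. In particular, distinct points of $Z_S$ have distinct restrictions to $S$.

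*(iii) We have $\sum_{\mathbf x\in Z_S}\mu(S,\mathbf x_S)\ge\sum_{\mathbf e\in E_S}\mu(S,\mathbf e_S)$.* The square matrix $(\chi_{\mathbf e}(\mathbf x))_{\mathbf e\in E_S,\,\mathbf x\in Z_S}$ is nonsingular. A nonzero term of its determinant gives a bijection $\mathbf e\mapsto\mathbf x(\mathbf e)$ with $\chi_{\mathbf e}(\mathbf x(\mathbf e))=1$. Thus $\mathbf e_S$ arises from $\mathbf x(\mathbf e)_S$ by overwriting some entries with their rarest values. Definition 1 gives $\mu(S,\mathbf x(\mathbf e)_S)\ge\mu(S,\mathbf e_S)$.

Now consider the partial map $(S,\mathbf x_S)\mapsto\mathbf x$, defined for all $S$ and $\mathbf x\in Z_S$. By (ii), it is well defined and $I_\prec$ extends it. By (i), it is determined by $Z$, which has at most $|\mathcal X|^N$ possible values. By (iii), its domain has probability at least
$$\sum_S\sum_{\mathbf e\in E_S}\mu(S,\mathbf e_S)=\Pr(\iota_{\mathbf r}(\mathbf u)\in E)=\pi(E).\qquad\square$$

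### A.3 Proof of Theorem 4

*Proof.* **Lookup tables.** For a value $v$ of the statistic, let $X_v$ be the sum of the $\sigma_i$ over the instances with that value. Then $R_n(\mathcal F)=n^{-1}\sum_v\mathbb E|X_v|$. With $w=n\pi(v)$, we have $\mathbb EX_v^2=w$ and $\mathbb EX_v^4\le w+3w^2$. Hölder's inequality and the integrality of $X_v$ give
$$\tfrac12\min\{w,\sqrt w\}\le\frac{w}{\sqrt{1+3w}}\le\mathbb E|X_v|\le\min\{w,\sqrt w\}.$$
This proves Equation 1. Proposition 2 gives $R_n(\mathcal T)\le R_n(\mathcal G)$.

**Upper bound.** By Proposition 2, it suffices to treat the functions $g=\ell\circ I_\prec$ with sign-valued $\ell$. Put $a:=B/n$ and $\Phi:=\Phi_{n/B}(\pi)$. List the masses of $\pi$ as $\pi_1\ge\pi_2\ge\cdots$, padded with zeros.

If $\pi_1<a$, then $\Phi=1$ and the claim is trivial. Otherwise let $N_0:=\max\{i:\pi_i\ge a\}$, and choose $K$ with $N_0\le2^K<2N_0$. Put $T_k:=\sum_{i>2^k}\pi_i$ for $k\ge-1$. Since
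$$\Phi=\sum_{i\le N_0}\sqrt{a\pi_i}+\sum_{i>N_0}\pi_i,$$
we have
$$a2^K\le2\Phi,\qquad T_K\le\Phi.\tag{2}$$

For $0\le k\le K$, apply Proposition 3 to the $\min\{2^k,|\mathcal X|\}$ most probable points of $\pi$. Let $g_k$ equal $g$ on the domain of the resulting partial map and zero elsewhere, and let $g_{-1}:=0$. As $g$ varies, $g_k$ ranges over at most $(2|\mathcal X|)^{2^k}=e^{B2^k}$ functions. Consequently:

- The increment $g_k-g_{k-1}$ is bounded by one, is nonzero with probability at most $2T_{k-1}$, and ranges over at most $e^{2B2^k}$ functions.
- The remainder $|g-g_K|=1-|g_K|$ is the indicator of one of at most $e^{B2^K}$ sets, each of probability at most $T_K$.

By Bernstein's inequality, the expected maximum of $M$ centered sample means, with summands bounded by one and of variance at most $v$, is $\lesssim\sqrt{v\ln M/n}+\ln M/n$. Applying this to each increment and to the remainder yields
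$$R_n(\mathcal G)\lesssim\sum_{k=0}^K\sqrt{a2^kT_{k-1}}+a2^K+T_K.$$

Let $w_l:=T_{l-1}-T_l$. Since $\sqrt{T_{k-1}}\le\sqrt{T_K}+\sum_{l=k}^K\sqrt{w_l}$, summing geometric series gives
$$\sum_{k=0}^K\sqrt{a2^kT_{k-1}}\le4\sqrt{a2^KT_K}+4\sum_{l=0}^K\sqrt{a2^lw_l}.$$
The first term is $\lesssim\Phi$ by Equation 2. For the second, $w_0=\pi_1$, and for $l\ge1$ we have $w_l\le2^{l-1}\pi_{2^{l-1}}$. By monotonicity,
$$\sqrt{2^lw_l}\le2\sqrt2\sum_{2^{l-2}<i\le2^{l-1}}\sqrt{\pi_i}\qquad(1\le l\le K).$$
These index ranges are disjoint and contained in $[N_0]$. The second term is therefore also $\lesssim\Phi$. $\square$

### A.4 A Uniform Bound on the Objective

This subsection concerns arbitrary MCAR data. Let $\mathcal U$ be the support of $\mu$. For $\tau\in(0,1]$, let $D_\tau$ be the supremum, over all $Q$, of the absolute differences between the sample means and the expectations of $\ln(Q(\mathbf u,\mathbf y)+\tau)$ and $\ln(Q(\mathbf u)+\tau)$.

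**Lemma 8.** *For every $\delta\in(0,1/4]$,*
$$\mathbb ED_\tau\lesssim\delta+\ln(2/\tau)\sqrt{\frac{B\ln(8|\mathcal U|)}{\delta^2\tau n}}.$$

*Proof.* Let $\tilde Q$ be the empirical law of $M:=\lceil3\ln(8|\mathcal U|)/(\delta^2\tau)\rceil$ draws from $Q$. For each of the $3|\mathcal U|$ events $A$ of the form $\mathbf u$ or $(\mathbf u,\mathbf y)$, Bernstein's inequality gives
$$\Pr\big(|\tilde Q(A)-Q(A)|>\delta(Q(A)+\tau)\big)\le2e^{-M\delta^2\tau/3}\le\frac1{4|\mathcal U|}.$$
Hence some realization satisfies $|\ln(\tilde Q(A)+\tau)-\ln(Q(A)+\tau)|\le2\delta$ for all these events. There are at most $e^{BM}$ possible realizations, and each logarithm ranges over an interval of length at most $\ln(2/\tau)$. Hoeffding's maximal inequality finishes the proof. $\square$

Given $Q$ and $\epsilon\in(0,1)$, define
$$t(\mathbf u):=\frac{\tau}{Q(\mathbf u)+\tau},\qquad\bar Q(\mathbf y|\mathbf u):=\frac{Q(\mathbf u,\mathbf y)+\tau}{Q(\mathbf u)+2\tau},$$
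$$V:=\mathbb E\big(\bar Q(+1|\mathbf u)-P(+1|\mathbf u)\big)^2,\qquad\omega:=\Pr(t\ge\epsilon).$$
Since $|\bar Q(+1|\mathbf u)-Q(+1|\mathbf u)|\le t\le1$,
$$\operatorname{err}(Q)\le\sqrt V+\epsilon+\omega.\tag{3}$$

**Conditional term.** We have
$$Q(\mathbf y|\mathbf u)\le\frac{Q(\mathbf u,\mathbf y)+\tau}{Q(\mathbf u)+\tau}=(1+t)\,\bar Q(\mathbf y|\mathbf u).$$
Pinsker's inequality therefore gives, for all $Q$,
$$\mathcal L_0(Q)\le-H(\mathbf y|\mathbf u)-2V+\mathbb E\ln(1+t)+2D_\tau.\tag{4}$$

**Feature term.** Choose $\kappa$ such that $\Lambda:=\ln(\epsilon\kappa/\tau)-1\ge0$. Put
$$\eta:=\Pr(P(\mathbf u)<\kappa),\qquad\Gamma:=\max_{\mathbf u\in\mathcal U}\ln\frac2{P(\mathbf u)},\qquad R:=\frac{Q(\mathbf u)+\tau}{P(\mathbf u)}.$$
Always $\ln R\le\min\{R-1,\Gamma\}$. If $P(\mathbf u)\ge\kappa$ and $t\ge\epsilon$, then $R\le\tau/(\epsilon\kappa)$, so $\ln R\le R-1-\Lambda$.

MCAR implies $\mathbb E[Q(\mathbf u)/P(\mathbf u)]\le1$, and hence $\mathbb E[(R-1)\mathbb 1\{P(\mathbf u)\ge\kappa\}]\le\tau/\kappa+\eta$. Combining these bounds,
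$$\frac1n\sum_i\ln Q(\mathbf u^i)\le\mathbb E\ln P(\mathbf u)-\Lambda\omega+\frac\tau\kappa+\eta(1+\Gamma+\Lambda)+D_\tau.\tag{5}$$

Let $\mathcal L^*:=-H(\mathbf y|\mathbf u)+\lambda\,\mathbb E\ln P(\mathbf u)$. Since $\mathbb E\ln(1+t)\le\epsilon+\omega\ln2$, Equations 4 and 5 give, simultaneously for all $Q$,
$$\mathcal L_\lambda(Q)-\mathcal L^*\le-2V-(\lambda\Lambda-\ln2)\,\omega+\epsilon+\frac\tau\kappa+\eta(1+\Gamma+\Lambda)+3D_\tau.\tag{6}$$

Finally, $P$ is a limit of models, and $\mathcal L_\lambda(P)$ has mean $\mathcal L^*$ and variance $O((1+\Gamma^2)/n)$. This variance tends to zero in both applications below, so
$$\sup_Q\mathcal L_\lambda(Q)\ge\mathcal L^*-o_P(1).\tag{7}$$

### A.5 Proof of Theorem 5

*Proof.* Every input satisfies $P(\mathbf u)\ge\kappa:=((1-\theta)/2)^s$, so $\eta=0$. Also $B\ln(8|\mathcal U|)=O(d\ln d)$. Lemma 8 therefore gives $D_\tau=o_P(1)$ for each fixed $\tau$.

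**Part (b).** Given $\epsilon$, choose a constant $\tau\le\epsilon\kappa$ with $\lambda\Lambda\ge2$. By Equations 6 and 7, a near-maximizer has $2V+\omega\le2\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, Equation 3 gives consistency.

**Part (a).** Put $\gamma:=2^{-s-3}=s\theta^2$.

*Step 1: memorization beats the true predictor.* Call an input *full* if it has $s$ observed entries, all equal to $+1$. By convexity, this event has probability at least $2^{-s-1}$. After imputation by $-1$, a full input remains distinguishable from every other input in $\mathcal U$. Since $n=o(d^s)$, all but $o_P(n)$ of the full training inputs occur only once.

Take the lookup table that returns the training label on these inputs and zero elsewhere. Proposition 2 shows that
$$\sup\mathcal L_0\ge-(1-2^{-s-1})\ln2-o_P(1).$$
The mutual information of $\mathbf y$ and $\mathbf u$ is at most $s\theta^2=\gamma$, and $2^{-s-1}\ln2>2\gamma$. Thus, with probability tending to one,
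$$\sup\mathcal L_0\ge-H(\mathbf y|\mathbf u)+\gamma.\tag{8}$$

*Step 2: accurate models give mass to the data.* The probability $P(+1|\mathbf u)$ is a strictly increasing function of $\sum_{j\in S}\mathbf x_j$. Hence there is $\Delta=\Delta(s)>0$ such that revealing one more entry of an input of size $s-1$ moves this probability by at least $\Delta$ in the direction of that entry.

Call an $s$-set *good* if $|Q(+1|\mathbf u)-P(+1|\mathbf u)|\le\Delta/4$ for all inputs observed on that set or on one of its $(s-1)$-subsets. By Markov's inequality and a union bound, the fraction of $s$-sets that are not good is at most $C_1\operatorname{err}(Q)$, where $C_1:=8(s+1)/(\kappa\Delta)$.

Let $S$ be good, let $j\in S$, and let $\mathbf v$ be an input observed on $S\setminus\{j\}$. With $\alpha:=Q(\mathbf x_j=+1|\mathbf v)$,
$$Q(+1|\mathbf v)=\alpha\,Q(+1|\mathbf v,\mathbf x_j=+1)+(1-\alpha)\,Q(+1|\mathbf v,\mathbf x_j=-1).$$
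The left side differs from each of the two conditional probabilities by at least $\Delta/2$. Hence both $\alpha$ and $1-\alpha$ are at least $\Delta/2$.

Flipping one entry of $\mathbf x_S$ therefore multiplies its $Q$-probability by at least $\Delta/2$. Some $\mathbf x_S$ has probability at least $2^{-s}$, so all have probability at least $\tau_0:=(\Delta/4)^s$. The same bound holds for inputs observed on subsets of $S$. A uniform $(s-1)$-set can be sampled as a subset of a uniform $s$-set, so
$$\Pr(Q(\mathbf u)<\tau_0)\le C_1\operatorname{err}(Q).$$

*Step 3: accurate models are far from optimal.* Put $\tau:=\gamma\tau_0/4$ and $c:=\gamma/(4C_1)\le\gamma/4$. If $\operatorname{err}(Q)<c$, Step 2 gives $\mathbb Et\le\gamma/2$. Equation 4 then yields
$$\mathcal L_0(Q)\le-H(\mathbf y|\mathbf u)+\gamma/2+2D_\tau.$$
By Equation 8, with probability tending to one, every such $Q$ is more than $c$ below the supremum. $\square$

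### A.6 Proof of Theorem 6

*Proof.* The variable $-\ln P(\mathbf u)$ is a sum of $d$ bounded i.i.d. terms with mean $h_{\rm obs}$. Whenever $\rho>h_{\rm obs}$, choose $h_{\rm obs}<\rho_1<\rho_2<\rho$ and set
$$\kappa=e^{-\rho_1d},\qquad\tau=e^{-\rho_2d},\qquad\epsilon=\delta=1/d.$$
Then $\eta$ is exponentially small, $\Gamma=O(d)$, $\Lambda\sim(\rho_2-\rho_1)d$ and $D_\tau=o_P(1)$. Equation 6 becomes
$$\mathcal L_\lambda(Q)-\mathcal L^*\le-2V-(\lambda\Lambda-\ln2)\,\omega+o_P(1),\tag{9}$$
uniformly in $Q$, where $\lambda\Lambda\to\beta(\rho_2-\rho_1)$.

**Part (a).** Suppose first that $\rho>h_{\rm obs}+(\ln2)/\beta$. Choose $\rho_1,\rho_2$ with $\beta(\rho_2-\rho_1)>\ln2$. Equations 7 and 9 force $V$ and $\omega$ to tend to zero in probability for every near-maximizer. Equation 3 gives consistency.

Suppose next that $\rho>h_{\rm rare}$. By Equations 5 and 7, a near-maximizer satisfies $\mathcal L_0(\hat Q)\ge-H(\mathbf y|\mathbf u)-o_P(1)$. Theorem 4 gives $R_n(\mathcal G)\to0$. For fixed $\zeta>0$, symmetrization and contraction then show that the sample mean of $\ln(Q(\mathbf y|\mathbf u)+\zeta)$ differs from its expectation by $o_P(1)$, uniformly in $Q$.

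Put $Q^\zeta(\mathbf y|\mathbf u):=(Q(\mathbf y|\mathbf u)+\zeta)/(1+2\zeta)$. By Pinsker's inequality,
$$\mathcal L_0(Q)\le-H(\mathbf y|\mathbf u)+2\zeta-2\,\mathbb E\big(Q^\zeta(+1|\mathbf u)-P(+1|\mathbf u)\big)^2+o_P(1).$$
Hence $\operatorname{err}(\hat Q)\le\zeta+\sqrt\zeta+o_P(1)$. Since $\zeta$ is arbitrary, $\hat Q$ is consistent.

**Part (b).** Let $U$ be the model in which $\mathbf x$ is uniform and, independently, $\mathbf y=+1$ with probability $1-1/d$. We construct a near-maximizer that mixes $U$ with point masses, such that a fresh input is completed by one of the point masses with probability $o(1)$. On all other inputs this model predicts $1-1/d$, so its error tends to $1/2$.

*Case $\rho<h_{\rm obs}$.* Take a model within $1/d$ of the supremum. The objective depends only on the $2n$ linear functionals $Q(\mathbf u^i,\pm1)$. By Carathéodory's theorem, a law with at most $2n+1$ atoms has the same values. Mixing in a sufficiently small multiple of $U$ gives a model within $2/d$ of the supremum.

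Fix $\rho<\rho'<h_{\rm obs}$. A given atom completes a fresh input with $P(\mathbf u)\le e^{-\rho'd}$ with probability at most $e^{-\rho'd}$. The remaining inputs have total probability $o(1)$. A union bound over the atoms finishes this case.

*Case $h_{\rm obs}\le\rho<\rho^*(\beta)$.* Here $\beta<\infty$. We first show that
$$\sup\mathcal L_\lambda\le-\beta\rho+o_P(1).\tag{10}$$
If $\rho>h_{\rm obs}$, use Equation 9 with $\omega\le1$, $\beta(\rho_2-\rho_1)<\ln2$ and $\mathcal L^*\to-\ln2-\beta h_{\rm obs}$. Then let $\rho_1\downarrow h_{\rm obs}$ and $\rho_2\uparrow\rho$.

If $\rho=h_{\rm obs}$, take $\tau=e^{-\rho_2d}$ with $0<\rho_2<\rho$. Markov's inequality gives
$$\Pr(Q(\mathbf u)>\tau)\le\Pr(P(\mathbf u)>\tau/d)+1/d=o(1).$$
Therefore $\mathcal L_\lambda(Q)\le\lambda\,\mathbb E\ln(Q(\mathbf u)+\tau)+D_\tau\le-\beta\rho_2+o_P(1)$, uniformly in $Q$. Letting $\rho_2\uparrow\rho$ proves Equation 10.

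It remains to attain this bound. Let $\mathbf r=(r,\dots,r)$. Call $\mathbf u$ *regular* if every symbol count of $\iota_{\mathbf r}(\mathbf u)$ is within $d^{2/3}$ of its mean. An input is irregular with probability $O(e^{-2d^{1/3}})$. The imputation of a regular input has $\pi$-mass at most $e^{-dh_{\rm rare}+o(d)}$.

Suppose that $\mathbf u$ and $\mathbf u'$ are regular and that $\iota_{\mathbf r}(\mathbf u')$ completes $\mathbf u$. The two imputations agree wherever $\iota_{\mathbf r}(\mathbf u)$ differs from $r$, and their counts of $r$ differ by at most $2d^{2/3}$. Their Hamming distance is therefore at most $2d^{2/3}$. A Hamming ball of this radius has $e^{o(d)}$ points. For independent $\mathbf u,\mathbf u'$, the event thus has probability at most $e^{-dh_{\rm rare}+o(d)}$.

Define
$$\hat Q\propto\frac1d\,U+\sum_{i:\ \mathbf u^i\text{ regular}}\delta_{(\iota_{\mathbf r}(\mathbf u^i),\,\mathbf y^i)}.$$
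Since $\rho<h_{\rm rare}$, a fresh input is completed by an atom with probability $o(1)$. Likewise, all but an $o_P(1/d)$ fraction of the training inputs are regular and completed by their own atom alone.

For these training inputs, $\hat Q(\mathbf y^i|\mathbf u^i)\ge1/(1+1/d)$ and $\hat Q(\mathbf u^i)\ge1/(n+1)$. For the others, the component $U$ ensures that the summand of $\mathcal L_\lambda$ is at least $-O(d)$. Hence $\mathcal L_\lambda(\hat Q)\ge-\beta\rho-o_P(1)$, and $\hat Q$ is a near-maximizer by Equation 10. $\square$

### A.7 Proof of Proposition 7

*Proof.* For $b\ge2$, add a standard normal latent vector $\mathbf w\in\mathbb R^d$, and let $\mathbf x_j|\mathbf w\sim\mathcal N(\mathbf w_j-b,\,b^{-2})$ independently. With $(\cdot)_+$ the ReLU, put
$$\mathbf o_j:=(\mathbf w_j-b/2)_+-(\mathbf w_j-b/2-1)_+,\qquad\mathbf a_j:=(\mathbf w_j-b+2)_+-2\mathbf o_j.$$
Use $p_C(\mathbf y|\mathbf z,\mathbf a,\mathbf 1-\mathbf o)$ as the target decoder. No decoder receives the mask, so the model has the MCAR form.

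Given $\mathbf u$, the latent coordinates are independent Gaussians. The vector $\mathbf z$ and the $\mathbf w_j$ of missing features remain standard normal. For an observed feature,
$$\mathbf w_j|\mathbf u\sim\mathcal N\Big(\frac{\mathbf x_j+b}{1+b^{-2}},\ \frac1{1+b^2}\Big).$$
As $b\to\infty$, it follows that $(\mathbf a,\mathbf 1-\mathbf o)\to(\tilde{\mathbf x},\mathbf m)$ in $L^k$ under the posterior, for every finite $k$. Boundedness and continuity give convergence of the predictive density.

Take this exact posterior as the encoder given $\mathbf u$, and $q_C(\mathbf z|\mathbf y,\mathbf u)\,p(\mathbf w|\mathbf u)$ as the encoder given $(\mathbf y,\mathbf u)$. Take $f(\mathbf u)=\ln p(\mathbf u)$ as the variational evidence function. The density ratio in Equation 14 of Miyaguchi et al. (2022) is then identically one. Their evidence upper bound is exact and their surrogate transform is the identity. Both objectives therefore equal
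$$\mathbb E\ln p_C(\mathbf y|\mathbf z,\mathbf a,\mathbf 1-\mathbf o)-D_{\rm KL}\big(q_C\,\|\,\mathcal N(0,I)\big).$$
Polynomial growth gives uniform integrability, so this converges to the evidence lower bound of the CVAE. $\square$

## B Extension and Limitations

**Mixtures.** Suppose that $\mu=\sum_{k\in[J]}\mu_k$, where each sub-probability measure $\mu_k$ has its own rarest vector. Let $\pi^{(k)}$ be the image of $\mu_k$ under the corresponding imputation. Then
$$\tfrac12\max_k\Phi_n(\pi^{(k)})\le R_n(\mathcal G)\le C\sum_k\Phi_{n/B}(\pi^{(k)}).$$
To see this, attach to each input the index of its component. Sections A.2 and A.3 apply to the Rademacher sum restricted to one component, with the total mass of $\mu_k$ in place of one. Subadditivity of the supremum gives the upper bound. Averaging out the signs of the other components gives the lower bound. This covers every latent class distribution with $J$ classes under MCAR, at the cost of a factor $J$.

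**Limitations.** The lower bounds concern flexible models. A small architecture can generalize better, and Proposition 7 needs more latent coordinates than the ten used in the experiments of Miyaguchi et al. (2022). Our results therefore do not contradict those experiments.

Theorem 6(b) exhibits one bad near-maximizer. The failure of all near-maximizers is proved only in the setting of Theorem 5. None of the results addresses the cost or the trajectory of optimization.
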